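# A short proof of the reconstruction of dynamical polytrees with unobserved nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The paper considers linear dynamical networks with a polytree structure, driven by uncorrelated noises with positive spectra, in which some nodes are hidden. We give a short, self-contained proof that the exact spectra of the observed nodes determine the undirected topology, provided that each hidden node has degree at least three and outdegree at least two. This result was stated, with a sketch of proof, by Materassi and Salapaka. Their log-coherence distance is infinite between uncorrelated nodes. We show that one recursion turns the infinite entries into the true path lengths, after which ordinary regrouping on a single tree recovers the network. An example shows that their algorithm, as printed, can fail without this step.

## I. INTRODUCTION

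Recovering the links of a network from passive measurements is harder when some nodes cannot be measured. For rooted trees the problem is well understood. Correlations define a distance that adds along paths [1], and the recursive grouping algorithm of [2] rebuilds the tree from it, hidden nodes included. For dynamical systems, coherence takes the place of correlation [3].

A polytree may have several roots, and two nodes without a common ancestor are then at infinite distance. Materassi and Salapaka [4, Theorem 18] state that a generalized regrouping algorithm nevertheless reconstructs every minimal polytree. Their argument is a sketch, in which the algorithm of [2] runs on all rooted subtrees in parallel and nodes are eliminated from one subtree at a time. Sepehr and Materassi [5], [6] later developed algorithms that learn the rooted subtrees and then merge them, which requires deciding when hidden nodes of different subtrees coincide. Latent polytrees are also learned in [7], from a directed measure of discrepancy.

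In this paper we remove the infinite distances at the outset. Rooted subtrees then never appear, and there is nothing to merge or to eliminate selectively. The whole passage from trees to polytrees is one induction (Lemma 7).

The tools are known. The four-point inequality is classical [8]. Using it to estimate missing distances is the "additive procedure" of Landry, Lapointe and Kirsch [9]; see [10] for the related uniqueness theory. The distance is that of [4], and the regrouping tests are those of [2] and [4]. Our contribution is to prove that the four-point estimate, when iterated, is exact on a minimal polytree. Everything we use is proved below.

Our theorem has the same hypotheses, data and conclusion as that of [4], but our algorithm initializes the distances differently. Some change is necessary: Section VI-B gives a minimal polytree on which the algorithm printed in [4] fails. As in [4], link directions are not recovered.

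Sections II and III give the definitions and the problem. Section IV contains the preliminary results, Section V the algorithm and the main theorem, and Section VI the examples.

## NOTATION

- $\Phi_{ij}$: cross power spectral density of $x_i$ and $x_j$, with $\Phi_i:=\Phi_{ii}$
- $i\to j$: an arc from node $i$ to node $j$
- $[i,j]$: the path between $i$ and $j$ in a tree, ignoring directions

## II. PRELIMINARY DEFINITIONS AND NOTIONS

We recall the model of [4].

**Definition 1 (Linear Dynamic Polytree):** Let $e_1,\dots,e_n$ be scalar, discrete-time, zero-mean, wide-sense stationary and mutually uncorrelated processes. Let

$$x_j=e_j+\sum_{i\ne j}H_{ji}(z)x_i,\qquad j=1,\dots,n. \tag{1}$$

The spectra $\Phi_{e_j}$ and the transfer functions $H_{ji}$ are real-rational, with no poles on the unit circle. Draw an arc $i\to j$ whenever $H_{ji}\neq0$. The system is a *Linear Dynamic Polytree* (LDP) if erasing the directions of the arcs leaves a tree $T$, called its *topology*.

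**Definition 2 (Minimal latent LDP):** In a *latent* LDP a set $O$ of nodes is observed and the others are hidden. It is *minimal* if

- every $\Phi_{e_j}$ is positive on the unit circle (topological identifiability);
- every hidden node has degree at least 3;
- every hidden node has outdegree at least 2.

**Definition 3 (Colliders and terminal nodes):** An interior node of a path is a *collider* of that path if both arcs of the path at that node point into it. A node of a tree is *terminal* if it has degree one.

## III. PROBLEM FORMULATION

The spectra $\Phi_{ij}$, $i,j\in O$, of a minimal latent LDP are given. The number of hidden nodes is unknown. Find $T$, up to the names of its hidden nodes.

## IV. PRELIMINARY RESULTS

Throughout this section the LDP is minimal. We first translate the spectra into path lengths.

**Definition 4 (Log-coherence distance [4]):** Let $C_{ij}:=|\Phi_{ij}|^2/(\Phi_i\Phi_j)$ on the unit circle, and

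$$I(i,j):=-\int_{-\pi}^{\pi}\log C_{ij}\,d\omega. \tag{2}$$

Give each edge $\{i,j\}$ of $T$ the length $I(i,j)$, and let $d(p,q)$ be the total length of $[p,q]$.

**Proposition 5:** Every edge length is positive and finite. Moreover, $I(i,j)=d(i,j)$ if $[i,j]$ has no collider, and $I(i,j)=+\infty$ otherwise.

*Proof:* By (1), each $x_j$ is $e_j$ plus filtered noises of the proper ancestors of $j$. In particular, $\Phi_j>0$. If $[i,j]$ has a collider, then $i$ and $j$ have no common ancestor (counting a node as its own ancestor), so $\Phi_{ij}=0$ and $I(i,j)=+\infty$.

An arc $p\to j$ splits $T$ into two sides. The processes on the side of $p$ involve only noises from that side. The process $r:=x_j-H_{jp}x_p$ involves only noises from the side of $j$, and $\Phi_r\ge\Phi_{e_j}>0$. Hence $\Phi_j=|H_{jp}|^2\Phi_p+\Phi_r$, and $|\Phi_{ij}|=|H_{jp}||\Phi_{ip}|$ for every $i$ on the side of $p$. It follows that

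$$C_{pj}=|H_{jp}|^2\Phi_p/\Phi_j<1,\qquad C_{ij}=C_{ip}C_{pj}.$$

On the unit circle $C_{pj}$ is a nonzero rational function, so its logarithm is integrable. Thus $0<I(p,j)<\infty$ and $I(i,j)=I(i,p)+I(p,j)$.

A path with at least one edge and no collider ends, at one of its two extremities, with an arc pointing to that extremity. Removing this arc and using induction on the number of edges gives $I=d$ on such paths. ■

The data therefore consist of some of the values of $d$. The classical four-point inequality bounds the others.

**Lemma 6 (Four-point inequality):** For any nodes $p,q,a,b$,

$$d(p,q)\le\max\{d(p,a)+d(q,b),\ d(p,b)+d(q,a)\}-d(a,b). \tag{3}$$

*Proof:* Let $a',b'$ be the nodes of $[p,q]$ nearest to $a,b$. By symmetry, assume $d(p,a')\le d(p,b')$. Then

$$d(p,b)+d(q,a)=d(p,q)+d(a,a')+d(a',b')+d(b',b)\ge d(p,q)+d(a,b).\quad ■$$

We now apply the best such bound repeatedly. For $p,q\in O$, let $D_0(p,q):=I(p,q)$ and

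$$D_{t+1}(p,q):=\min_{\substack{a,b\in O\\ I(a,b)<\infty}}\Big[\max\{D_t(p,a)+D_t(q,b),\ D_t(p,b)+D_t(q,a)\}-I(a,b)\Big]. \tag{4}$$

The four nodes need not be distinct.

**Lemma 7 (Completion):** For all $p,q\in O$ we have $D_t(p,q)\ge d(p,q)$, with equality if $[p,q]$ has at most $t$ colliders.

*Proof:* We use induction on $t$. The case $t=0$ is Proposition 5. The inequality passes from $t$ to $t+1$ by (3), since $I(a,b)=d(a,b)$ in (4).

Let $[p,q]$ have at most $t+1$ colliders. We need a pair $(a,b)$ for which the bracket in (4) equals $d(p,q)$. If there is no collider, take $a=b=p$.

Otherwise, let $v$ be a collider. If $v$ is observed, take $a=b=v$. If $v$ is hidden, leave it by two different outgoing arcs and follow arcs forward until observed nodes $a$ and $b$ are reached. This is possible because every hidden node has at least two children and the graph is finite and acyclic.

In both cases the four paths from $v$ to $p,q,a,b$ share only $v$, since the first two begin with arcs into $v$ and the last two are directed away from it. The path $[a,b]$ has no collider. Every collider of $[p,a]$, $[p,b]$, $[q,a]$ or $[q,b]$ is a collider of $[p,q]$ other than $v$, so $D_t=d$ on these four pairs. Both sums in (4) therefore equal

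$$d(p,v)+d(q,v)+d(a,v)+d(b,v)=d(p,q)+I(a,b).\quad ■$$

It remains to recover a tree from complete distances. This is the known case, and it rests on the two tests of [2], [4].

**Lemma 8 (Terminal tests):** Let $S$ be a subtree of $T$. Let $K$ be a set of at least three nodes of $S$ that contains all nodes of degree at most two in $S$. For distinct $i,j,k\in K$, define

$$\Psi_{ijk}:=d(i,k)-d(j,k). \tag{5}$$

1) *One-hop test:* $\Psi_{ijk}=d(i,j)$ for all $k$ if and only if $i$ is terminal in $S$ and adjacent to $j$.

2) *Two-hop test:* $\Psi_{ijk}$ is independent of $k$ and has modulus less than $d(i,j)$ if and only if $i$ and $j$ are terminal in $S$ and have a common neighbor $h$. In that case, for every node $k\ne i,j$ of $S$,

$$d(h,k)=[d(i,k)+d(j,k)-d(i,j)]/2. \tag{6}$$

*Proof:* See the Appendix. ■

## V. RECURSIVE REGROUPING ALGORITHM WITH COMPLETED DISTANCES

Steps 3 and 4 below are the regrouping loop of [4], specialized to finite distances, where eliminating a node simply removes it. Step 2 is the addition.

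### Algorithm

1) Compute $I$ on $O$ and set $K\leftarrow O$.
2) Iterate (4) until $D_{t+1}=D_t$, and set $D\leftarrow D_t$.
3) While $|K|\ge3$:
   - a) Run both tests on all pairs of $K$, with $D$ in place of $d$.
   - b) For each pair $(i,j)$ passing the one-hop test, record the edge $\{i,j\}$ and remove $i$ from $K$.
   - c) Group the remaining nodes that passed the two-hop test with one another. For each group $L$ in turn, create a node $h$ and record an edge from $h$ to each member of $L$. Compute $D(h,k)$ for $k\in K\setminus L$ by (6), using two members of $L$. Then replace $L$ by $h$ in $K$.
4) If two nodes remain in $K$, record an edge between them.

**Theorem 9:** Given the exact spectra of the observed nodes of a minimal latent LDP, the algorithm terminates and returns the topology $T$, up to the names of the hidden nodes.

*Proof:* By Lemma 7, $D_t=d$ on $O$ for all large $t$. Once $D_{t+1}=D_t$, the sequence is constant. Thus step 2 stops with $D=d$.

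We show that the following holds before each pass of step 3. The recorded edges are exactly the edges of $T$ outside a subtree $S$. The set $K$ consists of the nodes of $S$ that are observed or already created, and $D=d$ on $K$. Every other node of $S$ has degree at least three in $S$. Initially this holds with $S=T$.

By Lemma 8, step 3b removes exactly the terminal nodes of $S$ whose neighbor is in $K$. The other terminal nodes have neighbors that are not yet created. Step 3c creates, once each, those neighbors adjacent to at least two terminal nodes, and (6) gives their true distances. The pass therefore deletes some terminal nodes from $S$ and records their edges. Every node that loses a neighbor is now in $K$, so the property is preserved.

Each pass deletes something. Indeed, the second node of a longest path in $S$ has at most one non-terminal neighbor. If this node is in $K$, step 3b applies. Otherwise it has at least two terminal neighbors, and step 3c applies.

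The loop thus ends with $|K|\le2$. Then $S$ has at most two terminal nodes, so it is a path and all its nodes lie in $K$. Step 4 records its edge, if it has one. ■

## VI. EXAMPLES

### A. Step by step execution of the algorithm

Let nodes $1,\dots,6$ be observed and $7,8,9$ hidden, with arcs

$$1\to7,\quad 7\to2,\quad 8\to7,\quad 8\to3,\quad 8\to4,\quad 7\to9,\quad 9\to5,\quad 9\to6.$$

Give the first two arcs the constant gain $1/4$ and the others the gain $1/2$. Choose white noises so that every $x_j$ has unit variance. This LDP is minimal. In units of $2\pi\log4$,

$$I(3,4)=I(5,6)=2,\qquad I(1,3)=I(1,4)=+\infty,$$

and all other distances between distinct observed nodes equal 4.

With $(a,b)=(2,5)$, recursion (4) gives $D_1(1,3)=D_1(1,4)=4+4-4=4$, and the completion is finished. The first pass finds the groups $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and creates $7,8,9$, with $D(7,8)=D(7,9)=1$ and $D(8,9)=2$. The second pass attaches 8 and 9 to 7.

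### B. Regrouping without completion

The algorithm of [4] works with $I$ itself. A pair $(i,j)$ at finite distance is tested against the nodes $k$ at finite distance from both. After a positive two-hop test, the new node receives its distances from (6), and $I(i,k)$ and $I(j,k)$ are reset to $+\infty$ for all those $k$.

On the network above, its first pass finds no one-hop pair and creates $7,8,9$ from the same three groups. However, (6) gives no finite value to $I(7,8)$. Using the group $\{1,2\}$ requires $I(1,8)$, using $\{3,4\}$ requires $I(3,7)$, and both are infinite. After the resets, in whichever order the groups are handled, the finite distances between distinct nodes are

$$I(7,9)=1,\qquad I(8,9)=2,\qquad I(2,8)=3.$$

No three nodes are now pairwise at finite distance, so no further node can be placed, and $I(7,8)$ remains infinite. The edge $\{7,8\}$ is never found. Thus [4, Theorem 18] does not hold for the algorithm exactly as printed, while its reconstruction claim holds by Theorem 9.

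## VII. CONCLUSIONS

The topology of a minimal latent LDP can be computed exactly from the observed spectra, and the two degree conditions have separate roles in the proof. Outdegree at least two lets the four-point recursion measure distances across hidden colliders. Degree at least three lets regrouping find every hidden node from those distances.

## REFERENCES

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[2] M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Learning latent tree graphical models," *Journal of Machine Learning Research*, vol. 12, pp. 1771–1812, 2011.

[3] D. Materassi and G. Innocenti, "Topological identification in networks of dynamical systems," *IEEE Trans. Automatic Control*, vol. 55, no. 8, pp. 1860–1871, 2010.

[4] D. Materassi and M. V. Salapaka, "Network reconstruction of dynamical polytrees with unobserved nodes," in *Proc. IEEE Conference on Decision and Control*, 2012.

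[5] F. Sepehr and D. Materassi, "Blind learning of tree network topologies in the presence of hidden nodes," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[6] F. Sepehr and D. Materassi, "An algorithm to learn polytree networks with hidden nodes," in *Advances in Neural Information Processing Systems 32*, pp. 15110–15119, 2019.

[7] J. Etesami, N. Kiyavash, and T. Coleman, "Learning minimal latent directed information polytrees," *Neural Computation*, vol. 28, 2016.

[8] P. Buneman, "A note on the metric properties of trees," *Journal of Combinatorial Theory, Series B*, vol. 17, pp. 48–50, 1974.

[9] P.-A. Landry, F.-J. Lapointe, and J. A. W. Kirsch, "Estimating phylogenies from lacunose distance matrices: additive is superior to ultrametric estimation," *Molecular Biology and Evolution*, vol. 13, no. 6, pp. 818–823, 1996.

[10] A. W. M. Dress, K. T. Huber, and M. Steel, "'Lassoing' a phylogenetic tree I: Basic properties, shellings, and covers," arXiv:1102.0309, 2011.

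## APPENDIX

*Proof of Lemma 8:* For $k\in K\setminus\{i,j\}$, let $m_k$ be the node of $[i,j]$ nearest to $k$. Then $\Psi_{ijk}=2d(i,m_k)-d(i,j)$. This expression increases strictly from $-d(i,j)$ to $d(i,j)$ as $m_k$ moves from $i$ to $j$.

The nodes $m_k$ are exactly the nodes of $[i,j]$ that are not terminal in $S$. A terminal endpoint cannot be some $m_k$, because its only neighbor is on the path. Conversely, let $m$ be a non-terminal node of the path. If $m$ has a neighbor in $S$ off the path, that branch contains a terminal node $k\in K$, and $m_k=m$. If not, $m$ is an interior node of degree two, so $m\in K$ and we may take $k=m$.

Hence $\Psi_{ijk}$ is independent of $k$ if and only if $[i,j]$ has exactly one non-terminal node. That node is $j$ in case 1), and an interior node $h$ in case 2). In the latter case $[i,k]$, $[j,k]$ and $[i,j]$ all pass through $h$, which gives (6). ■
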